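# HOW FEW TRAINING SAMPLES IDENTIFY AN ORTHONORMAL BASIS LOCALLY? RANDOM SIGNS VERSUS ALL OTHER WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many training signals $N$ make an orthonormal basis (ONB) of $\mathbb R^K$ a strict local minimum of the $\ell^1$ criterion among ONBs. The coefficients are i.i.d. They vanish with probability $p$ and are otherwise copies of a nonzero centred subgaussian weight $w$ of unit variance. Gribonval and Schnass gave a sufficient number of order $Kp^{-\gamma}$ with $2\le\gamma\le3$. For fixed $p$ and $K\to\infty$, we show that if $w$ is a random sign the threshold is exactly $N/K=\max\{1,1/(2p)\}$. Every other weight needs $N/K\ge\frac\pi4(1-p)\operatorname{Var}(|w|)/p^2$. As $p\to0$, this lower bound is asymptotically exact for symmetric weights, and exact within a factor two for the rest. So the best exponent is $1$ for random signs and $2$ for every other law.

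## 1. INTRODUCTION

For a new class of signals, a sparsifying dictionary usually has to be learned from examples. One way is to select the dictionary in which the examples have the smallest $\ell^1$ norm. The least we can ask is that the dictionary which generated the data be a local minimum of this criterion, and we would like to know how many examples this takes.

Gribonval and Schnass [11] posed the question for ONBs and for coefficients with a proportion $p$ of zeros, which may be small. With sketched proofs, they found that the order $Kp^{-\gamma}$ suffices, where $\gamma=2+1/(K-1)$. Their examples of weights were Gaussians and random signs, and they suggested that the law of the weights is of secondary importance.

Their later paper [12] treats incoherent bases and Gaussian weights with $O(K\log K)$ samples. Wu and Yu [19] located the admissible coherence with the same number of samples, and overcomplete dictionaries are considered in [10]. Wang, Wu and Yu [18] allow more general weights, under an assumption that excludes random signs. Recovery algorithms such as [16, 3] are analysed for coefficients with a large proportion of zeros. To our knowledge, none of these works gives a lower bound that fixes the exponent of $p$, or an exact sample threshold among ONBs.

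Here we determine how far the exponent can be lowered. The answer depends on the variance of $|w|$. If it is positive, the exponent is $2$. If it is zero, which means that $w$ is a random sign, the exponent is $1$. In that case we find the exact threshold for every $p$: it is the point at which the signals span the space and the zeros outnumber the parameters of a rotation. The sufficient condition used in [11] cannot detect this, because it also protects against oblique bases, and that takes order $K/p^2$ samples even for random signs.

## 2. $\ell^1$-MINIMISATION OVER ORTHONORMAL BASES

Let $Y=\mathbf\Phi X$, where $\mathbf\Phi$ belongs to the orthogonal group $\mathscr O(K)$ and $X$ is a $K\times N$ matrix. The learning problem is

$$\min_{\mathbf\Phi',X'}\|X'\|_1,\quad\text{such that }\mathbf\Phi'X'=Y,\ \mathbf\Phi'\in\mathscr O(K),\tag{1}$$

where $\|\cdot\|_1$ sums the moduli of all entries. The constraint forces $X'=QX$ with $Q=\mathbf\Phi'^T\mathbf\Phi$, so we study

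$$F(Q)=\|QX\|_1,\qquad Q\in\mathscr O(K).$$

We call the basis *locally identifiable* if $Q=I$ is a strict local minimum of $F$. This property depends only on $X$.

## 3. LOCAL IDENTIFIABILITY AMONG ORTHONORMAL BASES

We use the following notation.

- $x^n$ is the $n$-th column of $X$, and $Z$ is the set of positions of the zeros of $X$.
- $\Lambda_k$ and $\bar\Lambda_k$ index the nonzero and the zero entries of row $k$. Deleting row $k$ and keeping these columns gives $X_k$ and $\bar X_k$, respectively.
- $\mathscr A$ is the space of skew-symmetric $K\times K$ matrices, and $\langle\cdot,\cdot\rangle$ is the Euclidean (Frobenius) inner product.

The central object is the linear map

$$T:\mathscr A\to\mathbb R^Z,\qquad TA=(AX)_Z,$$

which records how an infinitesimal rotation moves the zeros.

**Lemma 3.1** *Let $\mu\in\mathbb R$, $R=\operatorname{sign}(X)-\mu X$ and*

$$F'(A)=\langle R,AX\rangle+\|TA\|_1,\qquad A\in\mathscr A.\tag{2}$$

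*If $F'(A)>0$ for all $A\ne0$, the basis is locally identifiable. If $F'(A)<0$ for some $A$, it is not a local minimum.*

For signs we can take $R=0$, and the problem becomes one of rank.

**Lemma 3.2** *Let $X$ have entries in $\{0,\pm1\}$.*

*(a) If $T$ is injective, the basis is locally identifiable.*

*(b) If $T$ is surjective but not injective, it is not locally identifiable. If moreover $X$ has rank $K$, it is not a local minimum.*

## 4. THRESHOLDS IN THE RANDOM SPARSE MODEL

### 4.1 The model and the results

As in [11], the entries of $X$ are i.i.d. They are zero with probability $p\in(0,1)$, and otherwise distributed as a centred subgaussian variable $w$ with $\mathbb Ew^2=1$. We assume $\mathbb P(w=0)=0$, so that $p$ accounts for all zeros. Put

$$\theta=1-p,\qquad\mu=\mathbb E|w|,\qquad v=\operatorname{Var}(|w|)=1-\mu^2.$$

Then $v=0$ exactly when $w=\pm1$ with equal probability. Unless stated otherwise, $p$ and the law of $w$ are fixed, $K\to\infty$ and $N/K\to\lambda\in(0,\infty)$. "With high probability" (w.h.p.) refers to this limit.

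**Theorem 4.1** *Let $w$ be a random sign, and let $\lambda^*=\max\{1,1/(2p)\}$.*

*(a) If $\lambda>\lambda^*$, the basis is locally identifiable w.h.p.*

*(b) If $\lambda<\lambda^*$, w.h.p. it is not locally identifiable. If $1<\lambda<\lambda^*$, w.h.p. it is not a local minimum.*

*(c) For all $K\ge2$, $N$ and $p$, local identifiability fails with probability at most $2^{-\lfloor N/N_0\rfloor}$, where $N_0=\lceil6K/(p\theta)\rceil$.*

**Theorem 4.2** *Let $w$ be any weight of the model. Put $c_w=1$ if $\mathbb P(w>0)=1/2$, and $c_w=2$ otherwise.*

*(a) If $\lambda<\pi\theta v/(4p^2)$, w.h.p. the basis is not a local minimum.*

*(b) It is locally identifiable w.h.p. if*

$$\sqrt\lambda>\frac{\sqrt{c_w\pi\theta v}}{2p}+\frac6{\mu\sqrt{p\theta}}.$$

### 4.2 Geometric picture

Each zero of $X$ puts one linear equation on $A$. There are about $pKN$ equations and $\binom K2$ unknowns, so the counts balance at $\lambda=1/(2p)$. This count is classical in factor analysis [1]. The difficulty is to prove that it gives the rank. The entries are discrete, so genericity arguments do not apply, and each column is shared by about $pK$ equations.

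When $v>0$, fixing the rotation is not enough. The zeros must also outweigh the linear term in (2). For a row of $A$ of unit length, that term can be of order $\sqrt{vKN}$, while the zeros contribute order $pN$. This leads to $N\approx vK/p^2$.

### 4.3 Plan of the proof

Theorem 4.1 follows from three facts about random signs.

**P1** If $\lambda>\lambda^*$, then $\dim\ker T/K^2\to0$ in probability.

**P2** Let $W\subset\mathscr A$ be any subspace, of dimension $D$. The equations of a new column lower its dimension by at least $\frac12p\theta\sqrt D$ on average.

**P3** If $p<1/2$ and $\lambda<1/(2p)$, then $T$ is surjective w.h.p.

For P1 we use a leave-one-out identity from random matrix theory [4]. Symmetry forces all equations to be about equally redundant, and counting then forces this common redundancy to be almost total. A similar pairing of symmetry and counting is used for erasure codes in [14]. To remove the remaining defect in rank we add columns (P2) or rows (P3) one at a time, in the spirit of [8]. Complete proofs are in the appendix.

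## 5. DEPENDENCE ON THE WEIGHTS

Let $p\to0$ after $K\to\infty$. For $v>0$, the necessary and the sufficient value of $\lambda$ in Theorem 4.2 are asymptotic to

$$\frac{\pi v}{4p^2}\qquad\text{and}\qquad c_w\frac{\pi v}{4p^2}.$$

Hence the exponent $2$, which is the limit of the exponents in [11], cannot be lowered for any weight other than a random sign. For random signs it drops to $1$. The sufficient bound passes from one regime to the other when $v$ is of order $p$.

The gain for signs comes from restricting the search to ONBs.

**Proposition 5.1** *For every weight of the model, if $\lambda<\theta/p^2$, then w.h.p. $\mathbf\Phi$ is not a local minimum among all bases with unit atoms.*

For example, take $p=0.01$ and large $K$. Among ONBs, random signs have their threshold at $50K$ samples, whereas Gaussian weights need more than $2800K$. Among oblique bases, both need at least $9900K$.

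These statements are local. For random signs and $p<\sqrt2-1$, rotating two atoms by $\pi/4$ lowers their expected cost per signal from $2\theta$ to $\sqrt2(1-p^2)$; compare [13, Remark 15].

## 6. CONCLUSION

The law of the weights decides the exponent of $p$ in the sample cost of local identifiability among ONBs. For random signs, $\ell^1$-minimisation succeeds as soon as dimension counting allows it to. Every other weight costs an additional factor of order $1/p$ as $p\to0$. We have not determined the behaviour at $\lambda=\lambda^*$, the exact threshold at fixed $p$ when $v>0$, or the leading constant when $c_w=2$.

## A. PROOFS

**Proof:** (Lemma 3.1). Near the identity, the nonzero entries of $X$ keep their signs. Hence

$$F(e^A)=F(I)+\langle\operatorname{sign}(X),AX\rangle+\|TA\|_1+O(\|A\|_F^2).$$

Since $\langle X,AX\rangle=0$ for skew $A$, the first-order term is $F'(A)$. It is continuous and positively homogeneous, and the matrices $e^A$ cover a neighbourhood of $I$. ∎

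**Proof:** (Lemma 3.2). For (a), take $\mu=1$ in Lemma 3.1. For (b), note that for $Q\in\mathscr O(K)$ near $I$,

$$F(Q)=\langle X,QX\rangle+\|(QX)_Z\|_1=F(I)-\tfrac12\|QX-X\|_F^2+\|(QX)_Z\|_1.$$

The map $Q\mapsto(QX)_Z$ has derivative $T$ at $I$. By the implicit function theorem, as in rigidity theory [2], its zero set near $I$ is a manifold of dimension $\dim\ker T>0$. On this manifold $F(Q)\le F(I)$, with equality only if $QX=X$. ∎

**Proof:** (**P1**). In this proof $\mathscr A$ carries the inner product $(A,B)=\frac12\langle A,B\rangle$, with norm $|A|$. The nonzero singular values of a skew matrix come in pairs, so $\|A\|_{\rm op}\le|A|$. For $\xi\in\mathbb R^K$ put $b_k(\xi)=(e_k\xi^T-\xi e_k^T)/\sqrt K$. Then

$$(A,b_k(\xi))=\frac{(A\xi)_k}{\sqrt K},\qquad\sum_k(A,b_k(\xi))^2\le|A|^2\frac{\|\xi\|_2^2}K.\tag{3}$$

Fix $\eta\in(0,1)$ and $q<p$ with $2q\lambda>1$, and let $m=\lfloor qK\rfloor$. Call $\xi\in\{0,\pm1\}^K$ *typical* if its number of zeros is within $K^{2/3}$ of $pK$. A column is typical with probability $1-o(1)$. If $x^n$ is typical, let $J_n$ be a uniformly random set of $m$ of its zeros. Otherwise let $J_n=\emptyset$. Define operators on $\mathscr A$ by

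$$H(\xi,J)=\sum_{k\in J}b_k(\xi)\otimes b_k(\xi),\qquad H_n=H(x^n,J_n),\qquad G=\Big(\mathrm{Id}+\eta^{-1}\sum_nH_n\Big)^{-1}.$$

The positive operator $G$ is the identity on $\ker T$, so $\dim\ker T\le\operatorname{tr}G$.

*Step 1: all equations are equally redundant.* Consider triples $(\xi,J,k)$ in which $\xi$ is typical, $J$ is a set of $m-1$ of its zeros, and $k\notin J$. The entry $\xi_k$ may or may not vanish. With $b=b_k(\xi)$, put

$$\Psi(\xi,J,k)=\big(b,(\mathrm{Id}+\eta^{-1}\tilde H)^{-1}b\big),\qquad\tilde H=H(\xi,J)+\sum_{n\ge2}H_n.$$

We claim that there is a deterministic $\psi=\psi(K,N,\eta)\in[0,1]$ such that, uniformly over these triples,

$$\mathbb E|\Psi(\xi,J,k)-\psi|\to0.\tag{4}$$

We first bound the variance, using

$$\Psi=\max_A\big\{2(A,b)-|A|^2-\eta^{-1}(A,\tilde HA)\big\}.$$

Let $\Psi^{(n)}$ be the value when $H_n$ is omitted, and let $A$ be the corresponding maximiser. Then $|A|\le1$, $A$ is independent of $x^n$, and

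$$0\le\Psi^{(n)}-\Psi\le\|Ax^n\|_2^2/(\eta K).$$

The entries of $x^n$ are independent, symmetric and bounded by $1$. So, given $A$, we have $\mathbb E\|Ax^n\|_2^4\le3\|A\|_F^4\le12$. The Efron–Stein inequality [6] gives $\operatorname{Var}\Psi\le12N/(\eta K)^2\to0$.

We next compare means. Signed permutations of the coordinates act isometrically on $\mathscr A$ and preserve the law of $\sum_{n\ge2}H_n$. They therefore preserve $\mathbb E\Psi$. Given two triples, we can apply one to the second triple so that both have the same $J$ and $k$, and their vectors satisfy $\|\xi-\xi'\|_2^2\le2K^{2/3}+2$.

Put $\delta=\|\xi-\xi'\|_2/\sqrt K=o(1)$. By (3), $|b_k(\xi)-b_k(\xi')|\le\delta$ and $\|H(\xi,J)-H(\xi',J)\|_{\rm op}\le2\delta$. So the two values of $\Psi$ differ by at most $2\delta+2\delta/\eta$. This proves (4).

*Step 2: counting.* Write $b_{kn}=b_k(x^n)$. For $k\in J_n$, let $\phi_{kn}$ be the value of $(b_{kn},Gb_{kn})$ when the term $b_{kn}\otimes b_{kn}$ is omitted from $G$. The Sherman–Morrison formula gives

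$$\binom K2\ge\operatorname{tr}(\mathrm{Id}-G)=\frac1\eta\sum_n\sum_{k\in J_n}(b_{kn},Gb_{kn})=\sum_n\sum_{k\in J_n}\frac{\phi_{kn}}{\eta+\phi_{kn}}.$$

Given $(x^n,J_n)$, the variable $\phi_{kn}$ is distributed as $\Psi(x^n,J_n\setminus\{k\},k)$. Taking expectations and using (4), we get $\psi/(\eta+\psi)\le1/(2q\lambda)+o(1)$. That is,

$$\psi\le\frac\eta{2q\lambda-1}+o(1).\tag{5}$$

*Step 3: the kernel is small.* Let $x^n$ be typical and let $k$ be arbitrary. Omitting equations increases $G$, so we may keep only $m-1$ elements of $J_n\setminus\{k\}$ and apply (4). Atypical columns contribute at most $1$ per term. Hence

$$\mathbb E\sum_{k,n}(b_{kn},Gb_{kn})\le KN(\psi+o(1)).\tag{6}$$

Let $\sigma^2$ be the least eigenvalue of $XX^T$. Since $\lambda>1$, the Bai–Yin theorem [5] gives $\sigma^2/K\to\theta(\sqrt\lambda-1)^2=:c>0$ in probability. Moreover

$$\sum_{k,n}(A,b_{kn})^2=\|AX\|_F^2/K\ge2\sigma^2|A|^2/K.$$

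So w.h.p. the sum in (6) is at least $c\operatorname{tr}G\ge c\dim\ker T$. By (5), (6) and Markov's inequality, for every $\varepsilon>0$,

$$\limsup\mathbb P(\dim\ker T>\varepsilon K^2)\le\frac{\lambda\eta}{c\,\varepsilon\,(2q\lambda-1)}.$$

Now let $\eta\to0$. ∎

**Proof:** (**P2**). Let $\xi$ be the new column and $O$ its set of zeros. The loss of dimension is the rank of the map $A\mapsto(A\xi)_O$ on $W$.

We use leading entries, as in [15]. Order the positions $(k,l)$ with $k<l$ lexicographically, and choose a basis of $W$ whose first nonzero positions are distinct. If $A$ has first position $(k,l)$, then its rows $1,\dots,k-1$ vanish, and both row $k$ and column $k$ have their first nonzero entry at index $l$. One of the following two cases occurs.

*At least $\sqrt D$ values of $k$ appear.* Choose one basis matrix $A^k$ for each. Consider those $k$ for which $\xi_k=0$ and $(A^k\xi)_k\ne0$. The corresponding vectors $(A^k\xi)_O$ are in echelon form, hence linearly independent. The number $(A^k\xi)_k$ does not involve $\xi_k$. Given all entries except $\xi_l$, it vanishes for at most one of the values $\xi_l=\pm1$. So each $k$ qualifies with probability at least $p\theta/2$.

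*Some $k$ appears with a set $L$ of at least $\sqrt D$ values of $l$.* Call these basis matrices $A^l$. Condition on $\xi_k\ne0$ and on the other entries of $\xi$. The matrix with columns $(A^l\xi)_O$ equals $B_0+\xi_kB_1$, where $B_0$ is fixed and $B_1$ has columns $(A^le_k)_O$. The echelon form gives $\operatorname{rank}B_1\ge\sharp(L\cap O)$. Since

$$\operatorname{rank}(B_0+B_1)+\operatorname{rank}(B_0-B_1)\ge\operatorname{rank}B_1,$$

the expected rank is at least $\frac12\theta p\,\sharp L$. ∎

**Lemma A.1** *Let $D_t\ge0$ be a nonincreasing process adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[D_t-D_{t+1}\mid\mathcal F_t]\ge c\sqrt{D_t}$. Then $\mathbb P(D_t>0\mid\mathcal F_0)\le2\sqrt{D_0}/(ct)$.*

**Proof:** While $D_t>0$, we have $\sqrt{D_t}-\sqrt{D_{t+1}}\ge(D_t-D_{t+1})/(2\sqrt{D_t})$. So $\sqrt{D_t}$ drops by at least $c/2$ in conditional mean. Summing over the first $t$ steps gives $\sqrt{D_0}\ge\frac{ct}2\,\mathbb P(D_t>0\mid\mathcal F_0)$. ∎

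**Proof:** (Theorem 4.1 (a) and (c)). Choose $\lambda_1\in(\lambda^*,\lambda)$. By P1, the first $\lfloor\lambda_1K\rfloor$ columns leave a kernel of dimension $o(K^2)$ in probability. By P2 and Lemma A.1, the remaining $(\lambda-\lambda_1+o(1))K$ columns remove it w.h.p. Thus

$$\lambda>\lambda^*\quad\Longrightarrow\quad T\text{ is injective w.h.p.}\tag{7}$$

Lemma 3.2 now gives (a).

For (c), start from $D_0=\binom K2$. By P2 and Lemma A.1, a block of $N_0$ columns leaves a nonzero kernel with probability at most $2\sqrt2K/(p\theta N_0)\le1/2$. Disjoint blocks are independent. ∎

For P3 we need two facts about spaces of matrices. The first is classical, see [7]. The second follows from the method of multiplicities [9].

**Lemma A.2** *Let $\mathcal M$ be a linear space of real matrices. Let $r=\max_y\dim(\mathcal My)$ be attained at $y_0$.*

*(i) Every $B\in\mathcal M$ with $By_0=0$ has its range in $\mathcal My_0$.*

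*(ii) A uniformly random sign vector $y$ satisfies $\mathbb E\dim(\mathcal My)\ge r/2$.*

**Proof:** Choose $B_1,\dots,B_r\in\mathcal M$ with $B_1y_0,\dots,B_ry_0$ independent.

(i) Suppose that $By\notin\mathcal My_0$. For small $t\ne0$, the vectors $B_i(y_0+ty)$ and $B(y_0+ty)=tBy$ are independent. This contradicts the choice of $r$.

(ii) Some $r\times r$ minor of $(B_1y,\dots,B_ry)$ is a nonzero polynomial in $y$ of degree $r$. At a point where the matrix has rank $r-j$, the minor vanishes to order at least $j$. By the Schwartz–Zippel lemma with multiplicities [9], a nonzero polynomial of degree $r$ has average order of vanishing at most $r/2$ on the sign vectors. ∎

**Proof:** (**P3**). Let $X^{[j]}$ consist of the first $j$ rows of $X$. Let $C_j$ be the space of $j\times N$ matrices $S$ that are supported on the zeros of $X^{[j]}$ and for which $S(X^{[j]})^T$ is symmetric. This is the orthogonal complement of the range of the map $T$ associated with $X^{[j]}$. We must show that $C_K=0$.

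Fix $\alpha\in(2p\lambda,1)$ and let $K_0=\lceil\alpha K\rceil$.

*Step 1: $\dim C_{K_0}=o(K^2)$ in probability.* Appending columns can only increase this dimension. For $\delta>0$, append independent columns until there are $\lceil(1+\delta)K_0/(2p)\rceil$ of them. Since $p<1/2$, (7) applies. The dimension is then w.h.p. the number of zeros minus $\binom{K_0}2$, which is at most $\delta K_0^2$. As $\delta$ is arbitrary, the claim follows.

*Step 2: a good event.* Generate row $k$ in three stages. Put each $n$ into a set $E_k$ with probability $2p$. Put each element of $E_k$ into $\bar\Lambda_k$ with probability $1/2$. Fill the positions outside $\bar\Lambda_k$ with random signs.

Let $\mathcal G$ be the event that, for every $k\le K$, the submatrix of $X$ with rows $\{1,\dots,K_0\}\setminus\{k\}$ and columns $E_k$ has linearly independent columns. The entries in these rows are independent of $E_k$. Except with exponentially small probability, $\sharp E_k\le K_0-\varepsilon K$ for a fixed $\varepsilon>0$. A random column lies in a given subspace of codimension $d$ with probability at most $\max\{p,\theta/2\}^d$, because $d$ of its coordinates are then determined by the others. A union bound shows that $\mathcal G$ holds w.h.p.

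From now on we condition on the first $K_0$ rows and on all the sets $E_k$, and we assume $\mathcal G$.

*Step 3: adding a row.* Let $K_0\le j<K$, condition also on $V=X^{[j]}$, and put $D=\dim C_j$. Let $y\in\mathbb R^N$ be the next row, $O\subset E_{j+1}$ its set of zeros, and $J$ the complement of $O$. Subscripts will select columns.

A matrix $S$ extended by a row $s^T$ belongs to $C_{j+1}$ exactly when

$$S\in C_j,\qquad\operatorname{supp}s\subset O,\qquad Sy=Vs.$$

The columns of $V_O$ are independent, so $s$ is determined by $S$. Thus, for any matrix $P$ whose kernel is the range of $V_O$,

$$\dim C_j-\dim C_{j+1}=\dim(\mathcal My_J),\qquad\mathcal M=\{PS_J:S\in C_j\}.\tag{8}$$

To choose $P$, extend the columns of $V_{E_{j+1}}$ to a basis of $\mathbb R^j$ before $O$ is drawn. Let $L$ be the inverse of the basis matrix, and obtain $P$ by deleting from $L$ the rows that correspond to $O$.

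The map $S\mapsto SV^T$ is injective on $C_j$. Indeed, row $k$ of $S$ is supported in $E_k$, and these columns of $V$ are independent. So the symmetric matrices $LSV^TL^T$ form a space of dimension $D$. Choose $D$ entries that are linearly independent functionals on this space. Each of them survives in the principal submatrix $PSV^TP^T$ with probability at least $1/4$. Therefore $D'=\dim\{PSV^TP^T:S\in C_j\}$ satisfies $\mathbb ED'\ge D/4$. Since $D'\le D$, it follows that

$$\mathbb E\sqrt{D'}\ge\sqrt D/4.\tag{9}$$

Now fix $O$, and take $r$ and $y_0$ from Lemma A.2. As $PV_O=0$, we have $PSV^TP^T=(PS_J)(PV_J)^T$. The matrices $S$ with $PS_Jy_0=0$ form a subspace of codimension $r$ in $C_j$. For these, Lemma A.2(i) puts the range of the symmetric matrix $PSV^TP^T$ inside the $r$-dimensional space $\mathcal My_0$. Hence

$$D'\le r+\binom{r+1}2\le2r^2.$$

By Lemma A.2(ii) and (9), the expectation of (8) is at least $\sqrt D/(8\sqrt2)$. Lemma A.1, applied to the $K-K_0$ added rows, and Step 1 give $C_K=0$ w.h.p. ∎

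**Proof:** (Theorem 4.1 (b)). If $\lambda<1$, then eventually $N\le K-2$, and a one-parameter group of rotations fixes all columns of $X$. So $I$ is not a strict local minimum.

If $1\le\lambda<\lambda^*$, then $p<1/2$ and $\lambda<1/(2p)$. W.h.p. $T$ is surjective by P3, and $\sharp Z<\binom K2$. For $\lambda>1$, $X$ also has rank $K$ w.h.p. Lemma 3.2(b) concludes the proof. ∎

We turn to general weights. Let $\xi$ be a vector with i.i.d. entries distributed as those of $X$, and put

$$\nu(a)=\mathbb E|\langle a,\xi\rangle|,\qquad\tau=\sqrt{2\theta/\pi},\qquad\kappa=\theta\mu/\sqrt8.$$

**Lemma A.3** *We have $\kappa\|a\|_2\le\nu(a)\le\|a\|_2$. For every $\delta>0$ there is a constant $C$, independent of the dimension, such that for all $u$ and $a$,*

$$\nu(u)\le(\tau+\delta)\|u\|_2+C\|u\|_\infty,\tag{10}$$

$$\tau\langle u,a\rangle\le\|u\|_2\,\nu(a)+(\delta\|u\|_2+C\|u\|_\infty)\|a\|_2.\tag{11}$$

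**Proof:** The upper bound on $\nu$ is Cauchy–Schwarz. For the lower bound, let $\xi'$ be an independent copy of $\xi$, and let $\epsilon$ be a vector of random signs. Jensen's inequality and Szarek's bound $\mathbb E|\langle a,\epsilon\rangle|\ge\|a\|_2/\sqrt2$ [17] give

$$2\nu(a)\ge\mathbb E|\langle a,\xi-\xi'\rangle|\ge\mathbb E|\xi_1-\xi_1'|\;\mathbb E|\langle a,\epsilon\rangle|\ge\theta\mu\|a\|_2/\sqrt2.$$

Inequalities (10) and (11) are trivial if $C\|u\|_\infty\ge\|u\|_2$. So it suffices to consider unit vectors with $\|u\|_\infty\to0$. Then $\langle u,\xi\rangle$ tends in law to $g\sim\mathcal N(0,\theta)$ and has bounded second moment. As $\mathbb E|g|=\tau$, this gives (10).

For (11), take $h$ with $|h|\le1$ and two bounded derivatives. Taylor's formula gives

$$\mathbb E[\xi_lh(\langle u,\xi\rangle)]=\theta u_l\,\mathbb Eh'(\langle u,\xi\rangle)+O(u_l^2).$$

Therefore

$$\nu(a)\ge\theta\,\mathbb Eh'(\langle u,\xi\rangle)\,\langle u,a\rangle-O(\|u\|_\infty\|a\|_2).$$

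The coefficient of $\langle u,a\rangle$ tends to $\theta\,\mathbb Eh'(g)=\mathbb E[gh(g)]$. This is arbitrarily close to $\tau$ when $h$ approximates the sign function. ∎

**Proof:** (Theorem 4.2). We use Lemma 3.1 with $\mu=\mathbb E|w|$. The entries of $R$ then satisfy $\mathbb Er_{kn}x_{kn}=0$ and $\mathbb Er_{kn}^2=\theta v$. Put $M=RX^T-XR^T\in\mathscr A$. For $A\in\mathscr A$,

$$\langle R,AX\rangle=\langle RX^T,A\rangle=\tfrac12\langle M,A\rangle.$$

For the square matrices $A$, $M$ and $U$ in this proof, a subscript $k$ denotes row $k$ without its diagonal entry. Thus $\|TA\|_1=\sum_k\|\bar X_k^TA_k\|_1$.

*(a)* We test the direction $A=-M$. For $k\ne l$, the entry $M_{kl}$ is a sum of $N$ centred i.i.d. terms. It has variance $2N\theta^2v$ and fourth moment $O(N^2)$. Entries with disjoint pairs of indices are independent, so $\operatorname{Var}\|M\|_F^2=O(K^5)$. Hence

$$\|M\|_F^2=(2\theta^2v\lambda+o_{\mathbb P}(1))K^3.$$

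Given row $k$ of $X$, the vector $M_k$ depends only on the columns in $\Lambda_k$, so it is independent of $\bar X_k$. Given also $M_k$, the norm $\|\bar X_k^TM_k\|_1$ is a sum of $\sharp\bar\Lambda_k$ i.i.d. terms with mean $\nu(M_k)$ and variance at most $\|M_k\|_2^2$. Therefore

$$\mathbb E\big|\|\bar X_k^TM_k\|_1-pN\nu(M_k)\big|\le2\sqrt{N\,\mathbb E\|M_k\|_2^2}=O(K^{3/2}).$$

The fourth moment bound gives $\mathbb E\|M_k\|_\infty=O(K^{3/4})$. Summing over $k$, and using (10) and Cauchy–Schwarz, we obtain

$$\begin{aligned}F'(-M)&\le-\tfrac12\|M\|_F^2+(\tau+\delta)pN\sqrt K\,\|M\|_F+o_{\mathbb P}(K^3)\\&=\theta\sqrt{2v\lambda}\,\Big((\tau+\delta)p\lambda-\theta\sqrt{v\lambda/2}\Big)K^3+o_{\mathbb P}(K^3).\end{aligned}$$

If $\lambda<\pi\theta v/(4p^2)$, the bracket is negative for small $\delta$.

*(b)* Put $U=M/2$ if $c_w=1$, in which case $\mathbb Er_{kn}=0$. Put $U=RX^T$ otherwise. In both cases

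$$F'(A)=\sum_k\big(\langle U_k,A_k\rangle+\|\bar X_k^TA_k\|_1\big).\tag{12}$$

Given row $k$ of $X$, the entries of $U_k$ are i.i.d. and centred. Their conditional variance is a sum of $N$ i.i.d. terms with mean $c_w\theta^2v/2$. All moments of $U_{kl}/\sqrt N$ are bounded for $l\ne k$.

Fourth moment bounds now show that $\|U_k\|_2^2/(KN)$ deviates from $c_w\theta^2v/2$ by a fixed amount with probability $O(K^{-2})$. Twelfth moments give $\max_k\|U_k\|_\infty\le K^{3/4}$ w.h.p. By (11), uniformly in $k$ and in unit vectors $a$,

$$|\langle U_k,a\rangle|\le\tfrac12\sqrt{c_w\pi\theta v\lambda}\;K\nu(a)+o_{\mathbb P}(K).\tag{13}$$

To bound the second term of (12), let $f(t)=\min\{|t|,K^{1/4}\}$. For unit $a$ we have $\mathbb Ef(\langle a,\xi\rangle)\ge\nu(a)-K^{-1/4}$. Condition on $\bar\Lambda_k$, let $\xi^n$ be the columns of $\bar X_k$, and put

$$\Delta_k=\sup_{\|a\|_2=1}\sum_{n\in\bar\Lambda_k}\big(\mathbb Ef(\langle a,\xi\rangle)-f(\langle a,\xi^n\rangle)\big).$$

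Symmetrisation and contraction [6] give

$$\mathbb E\Delta_k\le2\,\mathbb E\Big\|\sum_n\epsilon_n\xi^n\Big\|_2\le2\sqrt{\theta K\,\sharp\bar\Lambda_k}.$$

By the bounded differences inequality [6], $\Delta_k$ exceeds its mean by $K^{4/5}$ with probability at most $\exp(-cK^{1/10})$ for some $c>0$. Also $\sharp\bar\Lambda_k=pN+o_{\mathbb P}(K)$ uniformly in $k$. So, uniformly in $k$ and in unit vectors $a$,

$$\|\bar X_k^Ta\|_1\ge p\lambda K\nu(a)-2\sqrt{\theta p\lambda}\,K-o_{\mathbb P}(K).\tag{14}$$

Since $\nu(a)\ge\kappa$, inequalities (13) and (14) show that w.h.p. every term of (12) with $A_k\ne0$ is positive, provided that

$$p\lambda>\tfrac12\sqrt{c_w\pi\theta v\lambda}+2\sqrt{\theta p\lambda}/\kappa.$$

This follows from the hypothesis, because $4\sqrt2<6$. ∎

**Proof:** (Proposition 5.1). Let $s_1$ be the row vector of signs of the nonzero entries in row 1, and put $u=X_1s_1^T$. By [12, Theorem 3.1], if the ONB $\mathbf\Phi$ is a local minimum among bases with unit atoms, then $|\langle u,a\rangle|\le\|\bar X_1^Ta\|_1$ for all $a$.

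Given row 1, the entries of $u$ are i.i.d., centred, of variance $\theta\,\sharp\Lambda_1$, and independent of $\bar X_1$. Chebyshev's inequality gives

$$\|u\|_2=(\theta+o_{\mathbb P}(1))\sqrt{KN},\qquad\|\bar X_1^Tu\|_1\le(p\sqrt\theta+o_{\mathbb P}(1))N\|u\|_2.$$

So if $\lambda<\theta/p^2$, the necessary condition fails w.h.p. at $a=u$. ∎
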